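\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\calC{\mathcal{C}}
\def\calL{\mathcal{L}}
\def\E{\mathbf{E}}
\def\F{\mathbb{F}}
\def\bmu{\bar\mu}
\def\bd{\bar d}

\begin{document}
\title{Group Stability with a Margin:\\ Counting and Finding the Stable Communities of a Preference Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borgs, Chayes, Marple and Teng proposed eight axioms for communities in a
preference network. The central one, Group Stability, is coNP-complete to
verify and can hold for exponentially many sets. We show that both obstacles
disappear as soon as the axiom holds with a constant {\em margin}, however
small. The margin of a set is its normalized edit distance to a violation of
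the axiom.

We prove that the maximum number of sets of margin at least $\delta$ among $n$
individuals is $n^{\Theta(\delta^{-2}\log(1/\delta))}$. This needs no voting
scheme and no assumption on the network, so it bounds the stable communities of
every rule at once. We then give an {\em approximation scheme} for the largest
rule consistent with the axioms. For any two constant margins, we construct a
rule that satisfies all eight axioms exactly, accepts every set above the larger
margin, rejects every set below the smaller one, and has its communities listed
in deterministic polynomial time. One of the axioms forces an adjustment of the
margin for sets whose members all rank each other identically; the same
adjustment corrects the original taxonomy theorem. Finally, stability measured
by pairwise majorities does not suffice: the quasi-polynomial bound on
harmonious communities is tight, even for communities consistent with all the
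axioms.
\end{abstract}

\newpage

\section{Introduction: Defining Communities and Finding Them}

A theory of network communities should say which sets deserve the name, and it
should leave us able to find them. Borgs, Chayes, Marple and Teng \cite{BCMT14}
addressed the first task with axioms inspired by social choice. Their central
axiom, {\sf Group Stability}, says that no part of a community can be exchanged
for outsiders whom all remaining members like better. They also exposed two
obstacles to the second task:
\begin{itemize}
\item {\bf Verification}: deciding whether a set is group stable is
coNP-complete.
\item {\bf Abundance}: a network of $n$ individuals can have $2^{n/2}$ group
stable sets.
\end{itemize}
They asked for a natural polynomial-time rule that obeys all the axioms, permits
overlaps, and has stable communities that can be enumerated and sampled in
polynomial time. Their closest candidate, the harmonious rule, violates
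{\sf Group Stability}, and their bound on its stable communities is
$n^{O(\log n)}$.

Zeng, Wang, Pu, Liu, Sun and Zhang \cite{Zeng} gave such a rule for the six
axioms of the conference version \cite{BCMT16}. They strengthen
{\sf Group Stability} until it is easy to check, and they grow communities out
of cliques. This gains tractability by discarding candidates, including some
extremely cohesive ones (Proposition~\ref{prop:examples}). It leaves open whether
one can find {\em all} the sets that robustly satisfy the original axioms. We
show that one can.

\subsection{Preference Networks and Margins}

A {\em preference network} \cite{B3CT,BCMT14} is a pair $(V,\Pi)$, where
$|V|=n$ and $\Pi$ gives each $s\in V$ a linear order $\pi_s$ of $V$. A
{\em prefix} of $s$ is the set of her top $j$ choices, for some $0\le j\le n$.
For disjoint sets $G,H$ of equal size, $s$ {\em lexicographically prefers} $H$ to
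$G$ if, for every $i$, she ranks the $i$th best element of $H$ above the $i$th
best element of $G$.

\begin{definition}[Margin]\label{def:margin}
A {\em swap} for $S\subseteq V$ is a pair $(G,H)$ with
$\emptyset\ne G\subsetneq S$, $H\subseteq V\setminus S$ and $|H|\le|G|$. The
{\em objection} of $s$ to it is
\[
d_s(G,H)=\max_{P\text{ a prefix of }s}\bigl(|G\cap P|-|H\cap P|\bigr).
\]
If $|S|\ge2$, the {\em margin} of $S$ is
\[
\mu(S)=\min_{(G,H)}\ \frac{1}{|S\setminus G|\,|G|}\sum_{s\in S\setminus G}d_s(G,H).
\]
A singleton has margin $1$ if its member ranks herself first, and $0$ otherwise.
We call $S$ {\em $\delta$-stable} if $\mu(S)\ge\delta$.
\end{definition}

When $|H|=|G|$, the objection is the number of individuals that $s$ would have to
move in her list in order to prefer $H$ (Proposition~\ref{prop:edit}). So
$\delta$-stability says that the remaining members would have to revise, on
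average, their opinion of a $\delta$ fraction of $G$ before they could agree to
replace it. Swaps with $|H|<|G|$ matter only when there are fewer than $|G|$
outsiders, since enlarging $H$ never raises an objection. A set satisfies
{\sf Group Stability} and {\sf Self-Approval} exactly when its margin is
positive, and cliques have margin $1$.

The number of revisions must be allowed to scale with the swap. The
perturbations of \cite{BCMT14} let $\delta|S|$ members change their lists
arbitrarily. But one member who moves all outsiders to the top already destroys
the group stability of any set with $2\le|S|\le n/2$, even a clique.

\subsection{Highlights of the Paper}

\subsubsection*{Stability alone limits the number of communities}

Our main structural result (Theorem~\ref{thm:count}) is that the maximum number
of $\delta$-stable sets is
\[
n^{\Theta(\delta^{-2}\log(1/\delta))}.
\]
For every fixed $\delta>0$, a list containing all of them can be computed in
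deterministic polynomial time (Theorem~\ref{thm:list}). The polynomial bound of
Balcan, Borgs, Braverman, Chayes and Teng \cite{B3CT} concerns one voting scheme,
in which each member votes for her top $O(|S|)$ choices. Here no scheme is fixed,
and a member may rank most of her community below arbitrarily many outsiders.

\subsubsection*{An approximation scheme within the axioms}

Call $S$ {\em like-minded} if all its members order $S$ in the same way. For such
sets one of the eight axioms demands more, and we define an {\em adjusted margin}
$\bmu\le\mu$, which equals $\mu$ on all other sets. The largest rule consistent
with the eight axioms is $\{S:\bmu(S)>0\}$ (Theorem~\ref{thm:top}). This corrects
the taxonomy theorem of \cite{BCMT14}, which gives $\{S:\mu(S)>0\}$.

Our main algorithmic result (Theorem~\ref{thm:scheme}) gives, for all constants
$0<\epsilon<\delta\le1$, a rule $\calC_{\delta,\epsilon}$ that satisfies all
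eight axioms and
\[
\{S:\bmu(S)\ge\delta\}\ \subseteq\ \calC_{\delta,\epsilon}(V,\Pi)\ \subseteq\
\{S:\bmu(S)\ge\delta-\epsilon\}.
\]
Its communities can be recognized, listed and uniformly sampled in polynomial
time, and they can overlap in a single individual. Thus the question of
\cite{BCMT14} has a positive answer that loses no stable community of
{\em any} consistent rule, with stability measured by $\bmu$. An arbitrary
approximation of the margin would not give this, since the axioms require exact
monotonicity.

\subsubsection*{Pairwise majorities are not enough}

For every $\lambda<1$, there can be $n^{\Omega(\log n)}$ sets that are
$\lambda$-harmonious and also belong to the largest consistent rule
(Theorem~\ref{thm:harmonious}). So the quasi-polynomial bound of \cite{BCMT14}
cannot be improved to a polynomial one by adding the axioms.

\subsubsection*{Sources of the techniques}

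The plan of finding a rough approximation of a community and then completing it
comes from \cite{B3CT}. Bounding a VC dimension by means of rankings goes back at
least to Alon, Brightwell, Kierstead, Kostochka and Winkler \cite{ABKKW}.
Averaging the Dvoretzky--Kiefer--Wolfowitz inequality over voters is the method
of Charikar, Ramakrishnan and Wang \cite{CRW}. Our linear program is in the style
of the Sherali--Adams relaxations for dense problems \cite{FK,YZ}. Our lower
bounds use individuals who hold rows of a two-dimensional code, as in
Rubinstein's hardness results for communities in graphs \cite{Rubinstein}.

\section{Coherent Communities: Axioms and Margins}

\subsection{The Axioms}

A {\em community rule} $\calC$ assigns to each network a family of non-empty
sets. The axioms of \cite{BCMT14} are as follows.
\begin{itemize}
\item {\sf Group Stability (GS)}: a community $S$ has no swap with $|H|=|G|$ in
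which all of $S\setminus G$ lexicographically prefer $H$ to $G$.
\item {\sf Self-Approval (SA)}: the members of a community $S$ do not all
lexicographically prefer the same set of $|S|$ outsiders to $S$.
\item {\sf Anonymity (A)}: $\calC$ commutes with relabeling the individuals.
\item {\sf World Community (WC)}: $V$ is a community.
\item {\sf Embedding (Emb)}: if everyone in $V'\subseteq V$ ranks $V'$ first, the
communities inside $V'$ are those of the network induced on $V'$.
\end{itemize}
Each of the other three says that a community $S$ under $\Pi'$ is also one under
$\Pi$, given a relation between the two profiles.
\begin{itemize}
\item {\sf Monotonicity (Mon)}: $u\succ_{\pi'_s}v$ implies $u\succ_{\pi_s}v$, for
all $s,u\in S$ and $v\in V$.
\item {\sf Coherence Robustness of Non-Members (CRNM)}: under $\Pi'$ all members
order $V\setminus S$ in the same way, and each member gives each member the same
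position in both profiles.
\item {\sf Coherence Robustness of Members (CRM)}: $S$ is like-minded under
$\Pi'$, and each member gives each outsider the same position in both profiles.
\end{itemize}
The conference version \cite{BCMT16} omits {\sf CRNM} and {\sf CRM}.

\subsection{Properties of the Margin}

Throughout, $k=|S|$. We identify sets with their indicator vectors, so that $-$
always denotes a difference of vectors. We write $x(P)=\sum_{v\in P}x_v$ and call
$x(V)$ the {\em mass} of $x$. With $P$ ranging over the prefixes of $s$, put
\[
d_s(x,y)=\max_P\bigl(x(P)-y(P)\bigr),\qquad \|x\|_s=\max_P|x(P)|.
\]
Then $d_s$ is a non-negative convex function of $x-y$, and
\begin{equation}\label{eq:lip}
|d_s(x,y)-d_s(x',y')|\le\|x-x'\|_s+\|y-y'\|_s.
\end{equation}
For sets, $d_s(G,H)\le|G\setminus H|$.

\begin{proposition}\label{prop:edit}
If $G,H$ are disjoint and of equal size, then $d_s(G,H)$ is the least number of
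individuals that $s$ must delete and reinsert in her list to lexicographically
prefer $H$ to $G$. A set meets the conditions in {\sf GS} and {\sf SA} if and
only if its margin is positive.
\end{proposition}
\begin{proof}
She lexicographically prefers $H$ exactly when $d_s(G,H)=0$. After one individual
is moved, each old prefix differs from a new one in at most that individual, so
$d_s$ drops by at most one. Moving her $d_s(G,H)$ favorite elements of $G$ to the
bottom makes $d_s$ zero.

A swap with $|H|<|G|$ meets a positive objection, from $P=V$. So for $k\ge2$,
positive margin is equivalent to the condition in {\sf GS}. As noted in
\cite{Zeng}, this implies the condition in {\sf SA}: if $s$ prefers a set of
outsiders to $S$, she prefers its best $k-1$ elements to $S\setminus\{s\}$. For
singletons the claim is the definition.
\end{proof}

The next examples show that stable sets tolerate noise, outside friendships and
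minimal overlaps.

\begin{proposition}\label{prop:examples}
Let $k\ge2$.
\begin{enumerate}
\item Let each member of $S$ vote for her top $k$ choices. Suppose each member
casts at most $\gamma k$ votes for outsiders and receives at least $(1-\gamma)k$
votes, and each outsider receives at most $\gamma k$. Then $\mu(S)\ge1-4\gamma$.
\item If each member ranks first an outsider of her own, distinct for distinct
members, and then all of $S$, then $\mu(S)\ge1-2/k$.
\item For odd $k$, there is a network on a $k\times k$ grid in which every row and
every column is $\frac12$-stable and not like-minded.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider a swap with $g=|G|$ and $r=k-g$. Note that $k\min(r,g)\le2rg$.

(1) The remaining members withhold at most $\gamma k\min(r,g)$ votes from $G$ and
cast at most that many for $H$. Their total objection is therefore at least
$rg-4\gamma rg$.

(2) The total objection is at least $rg-\min(r,g)$.

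(3) Let $s=(i,j)\in\mathbb Z_k^2$ rank herself first, then
$F_s=\{(i,j+t):1\le t\le(k-1)/2\}$, then the rest of her column. In a row,
$d_s(G,H)\ge|F_s\cap G|$. The sets $F_s$ define a regular tournament on the row,
so exactly $rg/2$ arcs enter $G$ from its complement. In a column,
$d_s(G,H)\ge g-|F_s\cap H|$, and the sets $F_s$ are disjoint. The total objection
is at least $rg-g\ge rg/2$ if $r\ge2$, and at least $(k-1)/2=g/2$ if $r=1$.
\end{proof}

The strong group stability axiom of \cite{Zeng} lets each remaining member choose
her own replacements for $G$. It rejects the set in (2), already for $|G|=1$. So
no rule in that system contains all $\delta$-stable sets, for any $\delta<1$.

\begin{definition}[Adjusted Margin]
Let $k\ge2$, and let $\Lambda_s^g$ be the set of $g$ members of $S$ that $s$ likes
least. For $x\ge0$ supported on $S$ with integer mass $g\le k$, put
\[
\bd_s(x,y)=\begin{cases}d_s(\Lambda_s^g,y)&\text{if $S$ is like-minded,}\\
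d_s(x,y)&\text{otherwise.}\end{cases}
\]
Let $\bmu_g(S)$ be the minimum of
$\frac1{g(k-g)}\sum_{s\in S\setminus G}\bd_s(G,H)$ over swaps with $|G|=g$, and
let $\bmu(S)=\min_{1\le g<k}\bmu_g(S)$. For singletons, $\bmu=\mu$.
\end{definition}

If $x\in[0,1]^S$ has integer mass $g$, then
$x(P)\ge\max(0,g-|S\setminus P|)=\Lambda_s^g(P)$ for every prefix $P$ of $s$.
Hence
\begin{equation}\label{eq:last}
d_s(x,y)\ge d_s(\Lambda_s^g,y),
\end{equation}
and $\bmu\le\mu$. Since $\|\Lambda_s^g-\Lambda_s^{g'}\|_s=|g-g'|$, inequality
(\ref{eq:lip}) holds for $\bd_s$ as well.

\subsection{Sampling and Rounding}

We use a symbol $\bot$ for a vacancy. It lies in no prefix.

\begin{lemma}[Sampling]\label{lem:sample}
Fix $s\in V$.
\begin{enumerate}
\item If $\hat p$ is the empirical distribution of $m$ independent samples from a
distribution $p$ on $V\cup\{\bot\}$, then
$\Pr[\|\hat p-p\|_s>t]\le2e^{-2mt^2}$ and $\E\|\hat p-p\|_s\le2/\sqrt m$.
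\item Split a list of $2m$ elements of $V\cup\{\bot\}$ uniformly at random into
two halves, with count vectors $A$ and $B$. Then $\E\,d_s(A,B)<\sqrt m$, and so
$\E\|A-B\|_s<2\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tail bound in (1) is the Dvoretzky--Kiefer--Wolfowitz inequality with
Massart's constant \cite{Massart}. Integrating it gives the expectation. For (2),
sort the list by $\pi_s$, with $\bot$ last. Each $A(P)-B(P)$ is a value of a
uniformly random $\pm1$ walk of length $2m$ from $0$ to $0$. By reflection, the
expected maximum of this walk is
$\sum_{j\ge1}\binom{2m}{m+j}/\binom{2m}m<2^{2m-1}/\binom{2m}m\le\sqrt m$.
\end{proof}

\begin{lemma}[Fractional Swaps]\label{lem:round}
Let $k\ge2$, let $x\in[0,1]^S$ have mass $g$, and let $y\in[0,1]^{V\setminus S}$
have mass at most $g$. Then
\[
\sum_{s\in S}(1-x_s)\,d_s(x,y)\ \ge\ \mu(S)\,g(k-g)-7k\sqrt g.
\]
If $g$ is an integer, the same holds with $\bd_s$ and $\bmu$.
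\end{lemma}
\begin{proof}
Round all coordinates of $x$ and $y$ independently to get sets $G$ and $H_0$.
Delete $(|H_0|-|G|)_+$ elements of $H_0$ to get $H$. By Doob's $L^2$ maximal
inequality, $\E\|G-x\|_s$ and $\E\|H_0-y\|_s$ are at most $2\sqrt g$. The variable
$|H_0|-|G|$ has mean at most $0$ and variance at most $2g$, so the expected number
of deletions is at most $\sqrt{2g}$. Thus
$\E(\|G-x\|_s+\|H-y\|_s)\le6\sqrt g$ for every $s$.

We always have $\sum_{s\in S\setminus G}d_s(G,H)\ge\mu(S)|G|(k-|G|)$, trivially so
if $G$ is $\emptyset$ or $S$. By (\ref{eq:lip}), the left side has expectation at
most $\sum_s(1-x_s)d_s(x,y)+6k\sqrt g$. The right side has expectation at least
$\mu(S)g(k-g)-g$, and $g\le k\sqrt g$. The proof for $\bd_s$ is identical.
\end{proof}

\section{Taxonomy of Community Rules}

Call a function $f(S,\Pi)$, defined for sets of a given size $k\ge2$,
{\em admissible} if it is unchanged by the operations in {\sf A} and {\sf Emb},
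and $f(S,\Pi)\ge f(S,\Pi')$ whenever the profiles are related as in {\sf Mon},
{\sf CRNM} or {\sf CRM}. A minimum of admissible functions is admissible. Suppose
a rule accepts the sets on which an admissible function passes a threshold,
together with the singletons that rank themselves first. Then it satisfies these
five axioms.

The {\em depth} of an outsider $v$ for $s\in S$ is the number of members that $s$
ranks above $v$. For non-negative $x$ on $S$ and $y$ on $V\setminus S$, the
maximum defining $d_s(x,y)$ is attained at the empty prefix or at one that ends
with a member. So $d_s(x,y)$ depends only on how $s$ orders $S$ and on the depths.
It is non-decreasing in the depths, and it ignores outsiders of depth $k$. The
axioms act on these data as follows.
\begin{itemize}
\item {\sf Emb} adds outsiders of depth $k$.
\item {\sf Mon} keeps the orders on $S$, and depths do not decrease from $\Pi'$ to
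$\Pi$.
\item {\sf CRNM} keeps the orders on $S$, and for all $s$ and $j$ it keeps the
depth of the $j$th best outsider of $s$.
\item {\sf CRM} keeps all depths, and therefore keeps $d_s(\Lambda_s^g,y)$.
\end{itemize}
In particular, only {\sf CRM} can change whether $S$ is like-minded.

\begin{lemma}\label{lem:admissible}
Each $\bmu_g$ is admissible.
\end{lemma}
\begin{proof}
The claims for {\sf A}, {\sf Emb} and {\sf Mon} follow from the list above. For
{\sf CRNM}, take a swap $(G,H)$ under $\Pi$ and replace $H$ by the top $|H|$
outsiders in the common order of $\Pi'$. No objection to the new swap under $\Pi'$
exceeds the objection to the old one under $\Pi$. For {\sf CRM}, the value of
$\bd_s(G,H)$ under $\Pi'$ is $d_s(\Lambda_s^g,H)$. By (\ref{eq:last}), this is at
most its value under $\Pi$.
\end{proof}

\begin{theorem}[The Top of the Lattice]\label{thm:top}
The rule $\calC_{top}=\{S:\bmu(S)>0\}$ satisfies all eight axioms and contains
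every rule that does. For $0<\delta\le1$, the rule $\{S:\bmu(S)\ge\delta\}$ also
satisfies all eight axioms.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:admissible} gives five of the axioms. Proposition~\ref{prop:edit}
gives {\sf GS} and {\sf SA}, and $\bmu(V)=1$ gives {\sf WC}.

Let $S$ be a community of a rule satisfying all the axioms. Then $\mu(S)>0$.
Suppose $\bmu(S)=0$, as witnessed by $(G,H)$, so that $S$ is like-minded. Let
every member permute the members within their positions so as to put $G$ last
among them. By {\sf CRM}, $S$ remains a community. But now no remaining member
objects to $(G,H)$, contradicting {\sf GS}.
\end{proof}

The adjustment cannot be avoided. Let $V=\{a,b,v\}$ and $S=\{a,b\}$, with
\[
\pi'_a=\pi_a=[a,b,v],\qquad\pi'_b=[a,v,b],\qquad\pi_b=[b,v,a].
\]
The profiles are related as in {\sf CRM}. The set $S$ has positive margin under
$\Pi'$, but under $\Pi$ the member $b$ prefers $v$ to $a$. So the Comprehensive
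Rule $\{S:\mu(S)>0\}$ violates {\sf CRM}, contrary to the taxonomy theorem of
\cite{BCMT14}. The six-axiom theorem of \cite{BCMT16} is unaffected.

\section{Complexity of Community Rules}

It is coNP-complete to decide whether $\mu(S)>0$ \cite{BCMT14}. We now show that
the margin can be approximated to any constant additive error without giving up
any axiom.

\begin{theorem}[Approximation Scheme]\label{thm:scheme}
For all rationals $0<\epsilon<\delta\le1$ there is a rule
$\calC_{\delta,\epsilon}$ that satisfies all eight axioms, accepts every $S$ with
$\bmu(S)\ge\delta$, and rejects every $S$ with $\bmu(S)<\delta-\epsilon$.
Membership is decidable in time $n^{O(\epsilon^{-4})}$. All its communities can be
listed deterministically in time
$n^{O(\epsilon^{-4}+(\delta-\epsilon)^{-10})}$, and hence sampled uniformly.

For the six axioms of \cite{BCMT16}, the same holds with $\mu$ in place of $\bmu$.
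\end{theorem}

\subsection{A Relaxation that Respects the Axioms}

Instead of a swap, we let an adversary present a random sample from one, subject
to consistency conditions that do not mention the preferences.

\begin{definition}[Challenges]
Fix $m\ge1$ and $1\le g<k$. A {\em $g$-challenge} to $S$ is a random tuple
$(s,u_1,v_1,\dots,u_{2m},v_{2m})$ with $s,u_i\in S$ and
$v_i\in(V\setminus S)\cup\{\bot\}$ that satisfies the following conditions. Here
$\tau$ denotes the first $m$ pairs $(u_i,v_i)$.
\begin{enumerate}
\item[(a)] The joint law of the $2m$ pairs is invariant under permuting the pairs.
\item[(b)] Given all other coordinates, each $u_i$ and each $v_i$ equals any given
element of $V$ with probability at most $1/g$.
\item[(c)] $(k-g)\Pr[s=w\mid\tau]+g\Pr[u_{m+1}=w\mid\tau]=1$ for every $w\in S$.
\end{enumerate}
Let $\hat u$ and $\hat v$ be the empirical distributions of $u_1,\dots,u_m$ and of
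$v_1,\dots,v_m$. The {\em value} of the challenge is
$\E\,\bd_s(g\hat u,g\hat v)/g$. Let $\rho_g(S)$ be the least value of a
$g$-challenge.
\end{definition}

After multiplying by the probabilities of the conditioning events, (a)--(c) are
linear constraints on the law of the tuple. So $\rho_g$ is the optimum of a linear
program of size $n^{O(m)}$.

\begin{lemma}\label{lem:accuracy}
We have $\rho_g\le\bmu_g+4/\sqrt m$. If $g\ge m$, then also
\[
\rho_g\ge\bmu-\frac{11k}{(k-g)\sqrt m}.
\]
\end{lemma}
\begin{proof}
Given a swap with $|G|=g$, choose all coordinates independently: $s$ uniform on
$S\setminus G$, each $u_i$ uniform on $G$, and each $v_i$ uniform on $H$ padded to
size $g$ with copies of $\bot$. This is a challenge. Lemma~\ref{lem:sample}(1) and
(\ref{eq:lip}) give the first bound.

Now take any challenge. For $w\in S$ and $v\in V\setminus S$, put
\[
x_w=g\Pr[u_{m+1}=w\mid\tau],\qquad y_v=g\Pr[v_{m+1}=v\mid\tau].
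\]
By (b), the pair $(x,y)$ satisfies the hypotheses of Lemma~\ref{lem:round} for
every $\tau$. Let $\hat u'$ be the empirical distribution of
$u_{m+1},\dots,u_{2m}$. By (a), $x=\E[g\hat u'\mid\tau]$. Also by (a), the two
halves of the sequence are distributed as a uniformly random split of it. For each
fixed $w\in S$, Jensen's inequality and Lemma~\ref{lem:sample}(2) therefore give
\[
\E\|g\hat u-x\|_w\le g\,\E\|\hat u-\hat u'\|_w\le2g/\sqrt m.
\]
Likewise $\E\|g\hat v-y\|_w\le2g/\sqrt m$. By (c),
$\Pr[s=w\mid\tau]=(1-x_w)/(k-g)$. Hence $g(k-g)$ times the value equals
\begin{align*}
\E\sum_{w\in S}(1-x_w)\,\bd_w(g\hat u,g\hat v)
&\ge\E\sum_{w\in S}(1-x_w)\,\bd_w(x,y)-\frac{4kg}{\sqrt m}\\
&\ge\bmu\,g(k-g)-7k\sqrt g-\frac{4kg}{\sqrt m}.
\end{align*}
Since $\sqrt g\le g/\sqrt m$, the second bound follows.
\end{proof}

\begin{lemma}\label{lem:lpadmissible}
Each $\rho_g$ is admissible.
\end{lemma}
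\begin{proof}
The set of challenges does not depend on the profile, so {\sf A} and {\sf Mon} are
immediate. Below we use that (b) and (c) survive conditioning on less information,
by averaging.

{\sf Emb}. A challenge in the smaller network is one in the larger. Conversely,
replacing each $v_i\in V\setminus V'$ by $\bot$ preserves (a)--(c) and the value.

{\sf CRNM}. Take a challenge under $\Pi$. Keep $s$ and the $u_i$. List the
outsiders in the common order of $\Pi'$, followed by copies of $\bot$, and draw
each $v_i'$ uniformly from the first $g$ entries, independently of everything
else. The result is a challenge.

To compare the values, condition on $s$ and all the $u_i$. By (b), given
$v_1,\dots,v_{i-1}$, the probability that $v_i$ is among the top $j$ outsiders of
$\pi_s$ is at most $\min(j,n-k,g)/g$. This is exactly the probability that $v'_i$
is among the top $j$ outsiders of $\pi'_s$. So we can couple the two sequences,
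one index at a time, so that the rank of $v_i'$ among the outsiders is never worse
than that of $v_i$, with $\bot$ ranked last. The depth of $v_i'$ under $\Pi'$ is
then at most the depth of $v_i$ under $\Pi$, where $\bot$ counts as having depth
$k$. Thus the new value under $\Pi'$ is at most the old value under $\Pi$.

{\sf CRM}. Under $\Pi'$ the value of a challenge is
$\E\,d_s(\Lambda_s^g,g\hat v)/g$, an expression that is the same in both profiles.
If $S$ is like-minded under $\Pi$, we are done. Otherwise, by (b), the vector
$x=\E[g\hat u\mid s,\hat v]$ lies in $[0,1]^S$ and has mass $g$. By convexity and
(\ref{eq:last}), under $\Pi$ we have
\[
\E[d_s(g\hat u,g\hat v)\mid s,\hat v]\ge d_s(x,g\hat v)\ge
d_s(\Lambda_s^g,g\hat v).\qedhere
\]
\end{proof}

\subsection{The Rule}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Put $\gamma=\epsilon/2$ and $m=\lceil121/\gamma^4\rceil$. For $k\ge2$, let
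$\tilde\mu(S)$ be the minimum of
\begin{itemize}
\item the numbers $\bmu_g(S)$ with $g<\min(m,k)$ or $g=k-1$, and
\item the numbers $\rho_g(S)$ with $m\le g\le(1-\gamma)k$.
\end{itemize}
This function is admissible by Lemmas~\ref{lem:admissible} and
\ref{lem:lpadmissible}. It is computable in time $n^{O(m)}$. Indeed, for $g<m$ we
try all swaps, and for $g=k-1$ the best $H$ consists of the favorite outsiders of
the one remaining member.

We claim that $|\tilde\mu-\bmu|\le\gamma$. By Lemma~\ref{lem:accuracy}, every term
of the minimum is at least $\bmu-\gamma$, and $\tilde\mu\le\bmu_g+\gamma$ for every
$g\le(1-\gamma)k$. If $(G,H)$ is a swap with $g>(1-\gamma)k$ and
$s\in S\setminus G$, then (\ref{eq:lip}) gives
\[
\frac{\bd_s(G,H)}g\ge\frac{\bd_s(S\setminus\{s\},H)-(k-1-g)}{k-1}
\ge\bmu_{k-1}-\gamma.
\]
So $\tilde\mu\le\bmu_g+\gamma$ for these $g$ too, which proves the claim.

Let $\calC_{\delta,\epsilon}$ accept the sets with $\tilde\mu\ge\delta-\gamma$ and
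the singletons of margin $1$. The claim gives the two stated inclusions. These
imply {\sf WC}, {\sf GS} and {\sf SA}, and admissibility gives the other five
axioms. Every community is $(\delta-\epsilon)$-stable. To list the communities,
test each set on the list provided by Theorem~\ref{thm:list} below. For the six
axioms, use $d_s$ in place of $\bd_s$ throughout.
\end{proof}

\section{Stability of Communities}

In this section $0<\delta\le1/2$ and $n\ge2$. There are only $n$ singletons, so in
the upper bounds we fix a size $k\ge2$.

\begin{theorem}[Number of Stable Sets]\label{thm:count}
There are absolute constants $c,C>0$ such that every network has at most
$n^{C\delta^{-2}\log(1/\delta)}$ sets that are $\delta$-stable, and for all
$n\ge n_0(\delta)$ some network has at least $n^{c\delta^{-2}\log(1/\delta)}$ of
them.
\end{theorem}

\begin{theorem}[Listing]\label{thm:list}
For each rational $\delta$, a deterministic algorithm outputs, in time
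$n^{O(\delta^{-10})}$, a list that contains every $\delta$-stable set.
\end{theorem}

\subsection{Seeds and Completions}

Both results start from swaps that leave a single member, and finish with swaps
that expel only a few. For a set $P$, let
\[
Z(P)=\{z\in[0,1]^V:\ z(V)=k,\ \ 2z(P)\ge|P|+\delta k/2\}.
\]

\begin{lemma}[Seeds]\label{lem:seed}
Every $\delta$-stable set $S$ of size $k$ lies in $Z(P)$ for one of the at most
$n^2$ non-empty prefixes $P$. If $S\in Z(P)$, then $z(S)\ge\delta k/2$ for every
$z\in Z(P)$.
\end{lemma}
\begin{proof}
Take $s\in S$ and $G=S\setminus\{s\}$, and let $H$ be her top $\min(k-1,n-k)$
outsiders. Some prefix $P$ of $s$ has
$|G\cap P|-|H\cap P|\ge\delta(k-1)\ge\delta k/2$. In particular $|H\cap P|<k-1$, so
$P$ contains no outsider beyond those in $H$. Thus
$|S\cap P|-|P\setminus S|\ge\delta k/2$, which says that $S\in Z(P)$. For the
second claim, $z(S)\ge z(P)+|S\cap P|-|P|\ge\delta k/2$.
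\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
Given a rational $z\in[0,1]^V$ of mass $k$, one can compute a family of
$n^{O(\delta^{-2})}$ sets that contains every $\delta$-stable $S$ of size $k$ with
$z(S)\ge(1-\delta/4)k$. This takes $n^{O(\delta^{-2})}$ arithmetic operations.
\end{lemma}
\begin{proof}
Let $m=\lceil16/\delta^2\rceil$. If $k<2m$, list all sets of size $k$. Otherwise,
call an ordered pair $(G,H)$ of disjoint $m$-sets {\em cheap} if
\[
\sum_{s\in V}z_s\,d_s(G,H)<\delta km/4.
\]
By Lemma~\ref{lem:sample}(2), a random split of any $2m$-set makes this sum less
than $k\sqrt m\le\delta km/4$ in expectation. So every $2m$-set splits into a
cheap pair. On the other hand, let $S$ be as in the statement, with $G\subseteq S$
and $H\cap S=\emptyset$. Then the sum is at least
\[
\sum_{s\in S}d_s(G,H)-m\sum_{s\in S}(1-z_s)\ge\delta(k-m)m-\delta km/4\ge\delta km/4,
\]
so $(G,H)$ is not cheap.

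Write $V=\{1,\dots,n\}$ and $V_j=\{1,\dots,j\}$. Let $\calL_j$ consist of the sets
$T\subseteq V_j$ for which no cheap pair has $G\subseteq T$ and
$H\subseteq V_j\setminus T$. We have shown that $S\in\calL_n$. We have also shown
that every $2m$-subset of $V_j$ has a subset that is not its intersection with any
member of $\calL_j$. By the Sauer--Shelah lemma \cite{Sauer,Shelah}, a family with
this property has at most $\sum_{i<2m}\binom ji$ members. Finally, deleting $j$
maps $\calL_j$ into $\calL_{j-1}$. So we can compute $\calL_j$ by testing the two
extensions of each member of $\calL_{j-1}$.
\end{proof}

\subsection{The Upper Bound}

A small sample from $S$ tells us, for most members of $S$, roughly where $S$ lies
in their lists. If two sets share such a sample, their common members hardly
object to exchanging one set for the other. Stability then forces the two sets to
be close.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
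If $S$ is $\delta$-stable and $|T|=|S|$, the swap $(S\setminus T,T\setminus S)$
gives
\begin{equation}\label{eq:two}
\sum_{s\in S\cap T}d_s(S,T)\ge\delta\,|S\cap T|\,|S\setminus T|.
\end{equation}
This is trivial if $S\cap T$ or $S\setminus T$ is empty. We partition the
$\delta$-stable sets of size $k$ into classes of decreasing {\em diameter}, by
which we mean the maximum of $|S\setminus T|$ over $S,T$ in the class.

{\em Step 1: diameter $k/4$.} Let $m_0=\lceil128\delta^{-2}\ln(16/\delta^2)\rceil$.
Sample $m_0$ elements of $S$ uniformly and independently, with empirical
distribution $\hat p$. Call $s\in S$ {\em misled} if
$\|k\hat p-S\|_s>\delta k/16$. By Lemma~\ref{lem:sample}(1), this has probability
at most $\delta^2/8$. Fix a sample that misleads at most $\delta^2k/8$ members.
Classify $S$ by this sample and by a prefix $P$ with $S\in Z(P)$. There are at most
$n^{m_0+2}$ classes.

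Let $S,T$ be in the same class, and put $r=|S\cap T|$. By Lemma~\ref{lem:seed},
$r\ge\delta k/2$. So at most $\delta^2k/4\le\delta r/2$ common members are misled
about $S$ or about $T$. They have $d_s(S,T)\le|S\setminus T|$, and the others have
$d_s(S,T)\le\delta k/8$. By (\ref{eq:two}),
\[
\delta r|S\setminus T|\le\tfrac12\delta r|S\setminus T|+\tfrac18\delta rk,
\]
so $|S\setminus T|\le k/4$.

{\em Step 2: halving the diameter.} Take a class of diameter at most $D\le k/4$ and
fix a set $U$ in it. Let $m=\lceil500/\delta^2\rceil$. For $S\ne U$ in the class,
put $t=|S\setminus U|\le D$. Sample $m$ elements from each of $S\setminus U$ and
$U\setminus S$, with empirical distributions $\hat p$ and $\hat q$, and put
$\hat S=U+t(\hat p-\hat q)$. By Lemma~\ref{lem:sample}(1), we can fix the samples
so that
\[
\sum_{s\in S}\|\hat S-S\|_s\le4kD/\sqrt m.
\]
Put $\hat U=U$, and subdivide the class according to $\hat S$. This gives at most
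$n^{2m+1}$ subclasses. If $\hat S=\hat T$, then (\ref{eq:two}) and
$|S\cap T|\ge3k/4$ give
$\frac34\delta k|S\setminus T|\le8kD/\sqrt m$, and so $|S\setminus T|\le D/2$.

{\em Step 3: completion.} After $\lceil\log_2(1/\delta)\rceil$ rounds of Step 2,
there are $n^{O(\delta^{-2}\log(1/\delta))}$ classes, each of diameter at most
$\delta k/4$. Apply Lemma~\ref{lem:complete} with $z$ any set in a class. It shows
that the class contains $n^{O(\delta^{-2})}$ sets. Summing over $k$ completes the
proof.
\end{proof}

\subsection{The Listing Algorithm}

The argument above uses stable sets as reference points, so it does not find them.
The algorithm instead keeps a weighted electorate $w$ and looks for a fractional
set that this electorate cannot tell apart from $S$. Either that set is close to
$S$, or it contains new members who can tell the difference.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
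List all sets of size at most $(112/\delta^2)^2$. Put
$t=\lceil16/\delta^2\rceil+1$ and $m=\lceil(64t/\delta^2)^2\rceil$. For each larger
$k$ and each prefix $P$ with $Z(P)\ne\emptyset$, start from $w=0$ and perform $t$
rounds of the following steps.
\begin{enumerate}
\item Branch over all $m$-tuples of individuals. Let $\hat p$ be the empirical
distribution of the tuple.
\item By linear programming, find $z\in Z(P)$ minimizing
$\sum_{s\in V}w_s\|z-k\hat p\|_s$.
\item Output the family given by Lemma~\ref{lem:complete} for $z$.
\item Replace $w$ by the coordinatewise maximum of $w$ and $z$.
\end{enumerate}
The running time is $n^{O(tm)}=n^{O(\delta^{-10})}$.

Let $S$ be $\delta$-stable of size $k$, and take $P$ with $S\in Z(P)$. We always
have $w(V)\le tk$. By Lemma~\ref{lem:sample}(1), in each round some tuple from $S$
satisfies $\sum_sw_s\|S-k\hat p\|_s\le2tk^2/\sqrt m$. Follow the branch that always
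chooses such a tuple. Since $S$ is feasible in the linear program, the triangle
inequality gives
\begin{equation}\label{eq:old}
\sum_{s\in V}w_s\,d_s(S,z)\le4tk^2/\sqrt m\le\delta^2k^2/16.
\end{equation}
If $z(S)\ge(1-\delta/4)k$ in some round, then $S$ is output. Suppose this never
happens. By Lemma~\ref{lem:seed}, both $z(S)$ and $g=k-z(S)$ are at least
$\delta k/4$, so $g(k-g)\ge3\delta k^2/16$. Apply Lemma~\ref{lem:round} with
$x=1-z$ on $S$ and $y=z$ off $S$. Since $x-y=S-z$, we get
\begin{equation}\label{eq:new}
\sum_{s\in S}z_s\,d_s(S,z)\ge3\delta^2k^2/16-7k^{3/2}\ge\delta^2k^2/8.
\end{equation}
As $0\le d_s(S,z)\le k$, inequalities (\ref{eq:old}) and (\ref{eq:new}) imply
$\sum_{s\in S}(z_s-w_s)_+\ge\delta^2k/16$. So $w(S)$ grows by at least
$\delta^2k/16$ in each of the $t$ rounds. This contradicts $w(S)\le k$.
\end{proof}

\subsection{Lower Bounds}

Both constructions use the following gadget. Let $q$ be prime and $\beta<1$. Let
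$a_1,\dots,a_M\in\F_q^h$ be such that each non-zero $x\in\F_q^h$ satisfies
$\langle x,a_i\rangle=0$ for at most $\beta M$ indices $i$. A {\em label} is a pair
$(i,x)$ with $1\le i\le M$ and $x\in\F_q^h$. Two labels $(i,x)$ and $(j,y)$ are
{\em consistent} if $\langle x,a_j\rangle=\langle y,a_i\rangle$. For a symmetric
$h\times h$ matrix $Q$ over $\F_q$, let
\[
R(Q)=\{(i,Qa_i):1\le i\le M\}.
\]
The $a_i$ span $\F_q^h$, so these $q^{h(h+1)/2}$ sets are distinct. The labels in
$R(Q)$ are consistent with each other and with themselves. A label
$(i,x)\notin R(Q)$ is consistent with $(j,Qa_j)$ exactly when
$\langle x-Qa_i,a_j\rangle=0$. So it is consistent with at most $\beta M$ labels
of $R(Q)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
We may assume that $\delta$ is below a small absolute constant. For larger
$\delta$, the $n$ singletons of a network in which everyone ranks herself first
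suffice, if $c$ is small enough. Put
\[
h=\lfloor(448\delta)^{-2}/8\rfloor,\qquad M=8h,\qquad
L=\lfloor\log_2(1/(16\delta))\rfloor.
\]
Take a prime $q>M$ and $a_i=(1,i,\dots,i^{h-1})$. A non-zero polynomial of degree
less than $h$ has fewer than $h$ roots, so we may take $\beta=1/8$.

{\em The network.} There is one {\em block} of individuals for each label and each
{\em level} $j\in\{1,\dots,L\}$, making $N=LMq^h$ blocks. Take a list of
$b\le(2N)^4$ vectors $\sigma\in\{\pm1\}^N$ such that a random one has uniform,
4-wise independent coordinates. (Evaluate all polynomials of degree at most $3$
over a field whose size is a power of two in $[N,2N)$ at $N$ distinct points, and
keep one bit of each value.) Each block of level $j$ has $2^jb$ individuals. There
is also a {\em core} $K$ of $2^{L+1}Mb$ individuals, divided equally among the $b$
sign vectors.

Everyone ranks $K$ first. A core individual with signs $\sigma$ next ranks the
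blocks $B$ with $\sigma_B=1$. An individual in a block next ranks the blocks of her
own level whose labels are consistent with hers. All other comparisons are
arbitrary.

Given symmetric matrices $Q_1,\dots,Q_L$, let $S_j$ be the union of the level-$j$
blocks with labels in $R(Q_j)$. Let $S=K\cup S_1\cup\dots\cup S_L$. Then
$|S_j|=2^jMb$ and $k\le2|K|$.

{\em Stability of $S$.} Take a swap $(G,H)$ with $|G|=g$, and let
$W=\sum_{s\in S\setminus G}d_s(G,H)$. If $|G\cap K|\ge\delta g$, then every
objection is at least $\delta g$, as required. So assume
$|G\cap K|<\delta g\le2\delta|K|$. It suffices to show that $W\ge2\delta|K|g$. Put
$g_j=|G\cap S_j|$.

{\em Case 1: $g_j\ge g/16$ for some $j$.} For each block $B$ put
$c_B=|G\cap B|-|H\cap B|$. The $M$ blocks of $S_j$ avoid $H$, so
$\|c\|_2\ge g/(16\sqrt M)$. Let $X=\sum_B\sigma_Bc_B$. For a core individual $s$
with signs $\sigma$, the prefix ending with her positive blocks shows that
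\[
d_s(G,H)\ge|G\cap K|+\sum_B\frac{1+\sigma_B}2\,c_B\ge\frac X2,
\]
because $|H|\le|G|$. Over a random core individual, $\E X=0$,
$\E X^2=\|c\|_2^2$ and $\E X^4\le3\|c\|_2^4$. H\"older's inequality gives
$\E|X|\ge\|c\|_2/\sqrt3$. So the average objection over $K$ is at least
\[
\frac{\E X_+}2=\frac{\E|X|}4\ge\frac{\|c\|_2}7\ge\frac g{112\sqrt M}\ge4\delta g.
\]
Discarding the at most $2\delta|K|$ core individuals in $G$ loses at most
$2\delta|K|g$. Hence $W\ge2\delta|K|g$.

{\em Case 2: $g_j<g/16$ for all $j$.} Call level $j$ {\em light} if
$g_j\le|S_j|/2$. Any other level has $|S_j|<g/8$. The sizes $|S_j|$ double, so the
other levels together contain fewer than $g/4$ members. The light levels therefore
contain at least $g-g/4-\delta g\ge g/2$ elements of $G$.

Let $j$ be light, and let $n_j$ be the number of elements of $H$ at level $j$. For
each $s\in S_j\setminus G$, use the prefix ending with her consistent blocks. Each
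of these prefixes contains $S_j$. An outsider of level $j$ lies in at most
$|S_j|/8$ of them, and other outsiders lie in none. So these members contribute at
least $|S_j|(g_j/2-n_j/8)$ to $W$. Their contribution is non-negative, so it is
also at least $|S_1|(g_j/2-n_j/8)$. Summing over the light levels gives
\[
W\ge|S_1|\,(g/4-g/8)=2^{-L}|K|g/8\ge2\delta|K|g.
\]

{\em Counting.} We have found $q^{Lh(h+1)/2}$ sets that are $\delta$-stable, in a
network of size at most $C_\delta q^{5h}$, where $C_\delta$ depends only on
$\delta$. Given a large $n$, choose by Bertrand's postulate a prime $q$ with
$C_\delta q^{5h}\le n\le C_\delta(2q)^{5h}$. Pad the network to size $n$ with
individuals whom everyone ranks last, which changes no margin. For large $n$ the
number of sets is at least
$n^{Lh/10}=n^{\Omega(\delta^{-2}\log(1/\delta))}$.
\end{proof}

If two core individuals order $K$ differently, none of these sets is like-minded.
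So the lower bound also holds for $\bmu$, and for the communities of
$\calC_{\delta,\epsilon}$.

A set $S$ is {\em $\lambda$-harmonious} if, for all $u\in S$ and $v\notin S$, at
least $\lambda|S|$ members prefer $u$ to $v$. For fixed $\lambda>1/2$, there are at
most $n^{O(\log n)}$ such sets \cite{BCMT14}.

\begin{theorem}[Harmonious Communities]\label{thm:harmonious}
For every fixed $\lambda\in(1/2,1)$, there are arbitrarily large networks in which
$\calC_{top}$ contains $n^{\Omega(\log n)}$ sets that are $\lambda$-harmonious.
\end{theorem}
\begin{proof}
Put $\beta=(1-\lambda)/2$, fix a prime $q\ge2/\beta$, and let $h$ be large. Take
$M=\lceil2h\beta^{-2}\ln q\rceil+1$ independent uniform vectors $a_i$. By
Hoeffding's inequality, a given $x\neq0$ is orthogonal to more than $\beta M$ of
them with probability at most $e^{-\beta^2M/2}<q^{-h}$. So the gadget exists.

Let $V$ consist of the labels and two further individuals $p,p'$, whom everyone
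ranks first. Each label next ranks the labels consistent with it. The individuals
$p$ and $p'$ rank the labels in opposite orders. Let $S=R(Q)\cup\{p,p'\}$. For
$u\in S$ and $v\notin S$, at least $(1-\beta)M\ge\lambda(M+2)$ members prefer $u$
to $v$. So $S$ is $\lambda$-harmonious.

If a swap expels $p$ or $p'$, every remaining member objects. Otherwise both
remain, and having opposite orders, they cannot both lexicographically prefer $H$
to $G$. Thus $\mu(S)>0$. Since $S$ is not like-minded, $S\in\calC_{top}$. There are
$q^{h(h+1)/2}$ such sets, and $n=Mq^h+2=e^{\Theta(h)}$.
\end{proof}

\section{Remarks}

\subsubsection*{The Role of Group Stability}

In \cite{BCMT14}, {\sf Group Stability} is the source of computational hardness.
With a margin it becomes the source of tractability, and swaps of different sizes
play different parts. Those that leave one member provide a seed. Those of
intermediate size locate most of the community. Those that expel
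$O(\delta^{-2})$ members determine the rest. Pairwise majorities test only the
smallest swaps, and Theorem~\ref{thm:harmonious} shows that this leaves
superpolynomially many candidates.

\subsubsection*{Algorithms and Preference Models}

The exponent in Theorem~\ref{thm:count} is tight up to a constant factor, but we
have not matched it in the running time of Theorem~\ref{thm:list}, and our
algorithms are not practical. We also do not know the complexity of deciding
exactly whether $\bmu(S)\ge\delta$ for a fixed $\delta\in(0,1)$. Finally, for
partially ordered preferences one can define the margin with upward closed sets in
place of prefixes. It would be interesting to know how the number of stable
communities then depends on the width of the orders.

\end{document}
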